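# A TOPOLOGICAL FORM OF ATTOUCH'S THEOREM AND ITS APPLICATION TO PROTO-DIFFERENTIATION OF SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch's Theorem relates epi-convergence of convex functions to graph convergence of their subdifferentials, and Poliquin extended it to primal lower-nice functions. We show that in $\mathbb R^n$ the subgradient inequalities behind these results can be replaced by topological conditions. We consider functions whose Clarke subgradient graphs are closed $n$-dimensional manifolds: topological manifolds if the functions are locally Lipschitz, and otherwise Lipschitz manifolds along which the functions are locally Lipschitz. Suppose that the functions are locally uniformly bounded below, and that both the epigraphs and the subjets (the graphs with function values attached) admit suitably controlled local retractions. Then epi-convergence forces the subjets to converge, to a set that depends only on the limit function. A converse holds when the graphs are uniformly Lipschitz manifolds with a connected limit and the constant of integration is fixed. The proof rests on a degree for systems of equations on a subjet, which is stable under small perturbations of the epigraph. For functions with a Lipschitz manifold of subgradients as above, we deduce that second-order epi-differentiability and proto-differentiability are equivalent at a proximal subgradient, provided the difference quotients satisfy the condition on epigraphs.

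## 1. Introduction

When an optimization problem is replaced by approximations, one would like the first-order conditions to converge along with the problems. Both kinds of convergence are expressed through limits of sets.

For sets $C_\nu\subset\mathbb R^m$, the set $\liminf C_\nu$ consists of the points $b$ with $d(b,C_\nu)\to0$, and $\limsup C_\nu$ of those for which this holds along a subsequence. The sets *converge* when the two agree. Functions $f_\nu$ *epi-converge* to $f$, written $f_\nu\xrightarrow{e}f$, when their epigraphs converge to $\operatorname{epi}f$; see [18].

Attouch [1] proved that closed proper convex functions epi-converge to such a function exactly when the graphs of the subdifferentials converge and a condition fixing the additive constant holds. Poliquin [14] extended this to equi primal-lower-nice functions, whose model is the composition of a convex function with a $C^2$ mapping. For further results of this type see [12, 15, 20], and for saddle functions see [2, 17]. These results rest on a subgradient inequality that holds uniformly along the sequence (for saddle functions, one in each group of variables). Some hypothesis is needed, as the functions $\nu^{-1}\sin\nu x$ show.

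Convexity also has a geometric consequence: by Minty's Theorem [13], the graph of the subdifferential is an $n$-dimensional Lipschitz manifold. Rockafellar [16] took this property as the basis of a second-order theory. We show that it can also serve as the basis of Attouch's Theorem.

Our main result is Theorem 2.1. Part (a) concerns *Minty functions* (Definition 2.2), for which the *subjet* $\{(x,f(x),v):v\in\partial f(x)\}$ is an $n$-dimensional manifold. If the epigraphs and the subjets are local retracts in the uniform sense of Definitions 2.1 and 2.2, then epi-convergence implies convergence of the subjets. For locally Lipschitz functions converging locally uniformly, the condition on epigraphs is automatic, and what remains is purely topological. The limit is determined by the limit function, and it is the smallest that any equi-admissible approximation can produce. Part (b) is the converse for uniformly Lipschitz manifolds with a connected limit. As in [14], the limit is not assumed to be a subgradient graph.

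The convex, primal lower-nice and finite convex-concave functions all satisfy the hypotheses (Proposition 2.3). A new phenomenon also occurs: the limit can have nonconvex values, lying strictly between the limiting and the Clarke subgradients (Example 2.1). Proposition 2.2 is a quantitative form of part (a). For linear moduli it has the exponent $1/2$ known in the convex case [3]. When the limit is a Minty function, Corollary 2.1 gives a necessary and sufficient condition for the subjets of an equi-admissible sequence to converge.

That limiting subgradients survive in the limit is classical [18], and Vichery [19] proved a similar statement for his homological subdifferential under uniform convergence. The difficulty in part (a) is to bound the *upper* limit. The closest work on this side is geometric. Fu [10] showed that a function determines its Lagrangian current, when it has one, and Cohen-Steiner and Commaret [7] study the continuity of normal cycles under $C^0$ convergence. For Lipschitz graphs, part (a) is close in spirit to these results, but they concern currents of locally finite mass, whereas our manifolds need not be rectifiable. Chassé [5] obtained Hausdorff convergence of smooth Lagrangian submanifolds, with a square-root estimate, under curvature bounds. Our Lemma 2.3 is an analogue of the theorem of Laudenbach and Sikorav [11] on limits of Lagrangian submanifolds. The device of moving along a Clarke tangent field and then retracting, and of defining a degree in this way, comes from [4, 8]. The main new step is the comparison of the degrees of two different functions (Proposition 2.1).

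Our application is to second derivatives. A function $f$ is *twice epi-differentiable* at $\bar x$ relative to $\bar v$ if the functions
$$k_t(\xi)=\frac{f(\bar x+t\xi)-f(\bar x)-t\langle\bar v,\xi\rangle}{t^2}\tag{1.1}$$
epi-converge as $t\downarrow0$ to a proper function, denoted by $\frac12f''_{\bar x,\bar v}$. The mapping $\partial f$ is *proto-differentiable* there if the sets $t^{-1}(\operatorname{gph}\partial f-(\bar x,\bar v))$ converge; the limit is the graph of $(\partial f)'_{\bar x,\bar v}$. The two properties are equivalent for convex functions [17], for primal lower-nice functions [14] and, after localization, for prox-regular functions [15]. Theorem 2.2 proves the equivalence at proximal subgradients of Minty functions of Lipschitz type, provided the $k_t$ are equi-admissible. Prox-regularity is not required.

We work in finite dimensions only. Our hypotheses are local in $x$ but not in $v$, so the results of [15] are not contained in ours. We do not know whether part (b) holds under the topological hypotheses of part (a).

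## 2. Main results

Throughout, $X\subset\mathbb R^n$ is open and functions $f:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous. Closures and limits of sets are taken over $X$, and $B(a,r)$ is an open ball. We write
$$z=(x,\alpha),\qquad E=\operatorname{epi}f,\qquad \ell_v(z)=\alpha-\langle v,x\rangle .$$
With $N_E$ the Clarke normal cone, $\partial f(x)=\{v:(v,-1)\in N_E(x,f(x))\}$. Put
$$G_f=\{(x,v):v\in\partial f(x)\},\qquad S_f=\{(x,f(x),v):v\in\partial f(x)\}.$$
A point of $S_f$ is *proximal* if $v$ is a proximal subgradient, that is, if $f-\langle v,\cdot\rangle+c|\cdot-x|^2$ has a local minimum at $x$ for some $c$. We use the following standard facts [6, 18].

(2.1) $N_E(z)$ is the closed convex hull of the limits of proximal normals at nearby points. Its polar is $\{w:d_E^\circ(z;w)=0\}$. Here $d_E^\circ$, the Clarke derivative of $d(\cdot,E)$, is sublinear in $w$ and upper semicontinuous in $z$. The nonhorizontal proximal normals are the positive multiples of the vectors $(v,-1)$ with $(z,v)$ a proximal point.

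(2.2) The points $(x,f(x))$ at which a proximal subgradient exists are dense in the graph of $f$. If $f_\nu\xrightarrow{e}f$, every proximal point of $S_f$ lies in $\liminf S_{f_\nu}$.

A *modulus* is an increasing homeomorphism $\omega$ of $[0,\infty)$ with $\omega(t)\ge t$. An *$\omega$-retraction onto $C\subset\mathbb R^m$ over $U$* is a continuous map $\rho:\mathbb R^m\to C$ such that
$$|\rho(b)-b|\le\omega(d(b,C))\quad\text{for }b\in U.$$

**Definition 2.1.** An open ball $U$ with closure in $X\times\mathbb R$ is *$\omega$-good* for $f$ if there is an $\omega$-retraction $\rho$ onto $E$ over $U$ that also satisfies $|\rho(z)-z|\le L\,d(z,E)$ on $U$ for some finite $L$. The function $f$ is *admissible* if $S_f$ is closed and every point of $E$ lies in a good ball.

Admissible functions $f_\nu$ are *equi-admissible* if every point of $X\times\mathbb R$ is the center of a ball that is $\omega$-good, with a single $\omega$, for all $f_\nu$ whose epigraph meets it. The constant $L$ may depend on $\nu$.

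Locally Lipschitz functions are admissible, and a locally equicontinuous sequence of them is equi-admissible: near a given point, take $\rho(x,\alpha)=(x,\max\{\alpha,f(x)\})$.

For admissible $f$, (2.1) and the closedness of $S_f$ give
$$(v,-1)\in N_E(z)\iff(z,v)\in S_f\qquad(z\in E).\tag{2.3}$$
Away from $S_f$ one can therefore decrease $\ell_v$ within $E$. The next lemma does this continuously. Put
$$\sigma(z,v)=\frac{\min\{1,d((z,v),S_f)\}}{4+2|v|}.$$

**Lemma 2.1.** *Let $f$ be admissible, $U$ a good ball, and $K$ a compact subset of $(U\times\mathbb R^n)\setminus S_f$. There exist $s_0>0$, a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $K$ and compactly supported in $(U\times\mathbb R^n)\setminus S_f$, and a continuous $D:E\times\mathbb R^n\times[0,s_0]\to E$ such that*
$$|D_s(z,v)-z|\le s\chi(z,v),\qquad \ell_v(D_s(z,v))\le\ell_v(z)-s\chi(z,v)\sigma(z,v).$$

*Proof.* Let $z\in E$, and suppose $(p,-\lambda)\in N_E(z)$ is at distance $e<1$ from $(v,-1)$. Then $(z,p/\lambda)\in S_f$ by (2.3), and $|p/\lambda-v|\le e(1+|v|)/(1-e)$. It follows that $d((v,-1),N_E(z))\ge2\sigma(z,v)$. If $(z,v)\notin S_f$, there is thus a unit vector $w_0$ polar to $N_E(z)$ with $\ell_v(w_0)\le-2\sigma$.

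Choose $\chi$ as stated, and let $K'=\operatorname{supp}\chi\cap(E\times\mathbb R^n)$. Take $\eta>0$ with $L\eta\le1/5$ and $(1+|v|)L\eta\le\sigma/4$ on $K'$. At each point of $K'$ the vector $w=\frac34w_0$ satisfies
$$|w|<4/5,\qquad \ell_v(w)<-5\sigma/4,\qquad d_E^\circ(z;w)<\eta .$$
These conditions are convex in $w$ and open in $(z,v)$. A partition of unity gives a continuous field $w(z,v)$ satisfying them on $K'$.

For some $s_0>0$ we have $z+sw\in U$ and $d(z+sw,E)\le\eta s$ on $K'$ whenever $0\le s\le s_0$. Otherwise compactness would produce a point of $K'$ with $d_E^\circ(z;w)\ge\eta$. Put $D_s=\rho(z+s\chi w)$ on $K'$ and $D_s=z$ elsewhere. Then $D$ is continuous, and both inequalities follow from $|D_s-z-s\chi w|\le L\eta s\chi$. □

We can now count the solutions of $n$ equations on $S_f$. A *descent* is a continuous $H:E\times\mathbb R^n\times[0,1]\to E$ with $H_0(z,v)=z$ and $\ell_v(H_s(z,v))\le\ell_v(z)$. It is *strict on $K$* if the inequality is strict whenever $s>0$, $z\in E$ and $(z,v)\in K$. We often omit the argument $v$.

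Let $W$ be bounded and open, with $\overline W\subset U\times\mathbb R^n$ for a good ball $U$. Let $\Phi:\overline W\to\mathbb R^n$ be continuous, and assume that
$$K=\{b\in\partial W:\Phi(b)=0\}$$
misses $S_f$. Lemma 2.1 provides a descent $H$ that is strict on $K$. Using the Brouwer degree in $\mathbb R^{2n+1}$, define
$$\deg_f(\Phi,W)=\deg\big((z-H_1(\rho(z),v),\ \Phi(z,v)),\,W,\,0\big).\tag{2.4}$$
The first component does not vanish on $K$. Indeed, if $z\notin E$ this is because $H$ has values in $E$, and if $z\in E$ then $\rho(z)=z$ and $H$ is strict.

The same reasoning shows that (2.4) does not depend on the choices made. Two retractions are joined by $\rho_0((1-\lambda)z+\lambda\rho_1(z))$, followed by the same path with the roles exchanged; more precisely, both are joined to $\rho_0\circ\rho_1$ as follows. The first path joins $\rho_0$ to $\rho_0\circ\rho_1$. The segment from $\rho_0\circ\rho_1$ to $\rho_1$ need not lie in $E$, but the two maps agree near the part of $E$ under $\overline W$. So near the points of $K$ with $z\in E$ nothing changes. To avoid any discussion of the remaining points, we adopt the following convention: *$W$ is always so small in the variable $z$ that, for $(z,v)\in\overline W$, each retraction in use maps $z$ into all the good balls in use.* Then $\rho_0\circ\rho_1=\rho_1$ there, and the first path suffices. Every $W$ below lies over a small neighborhood of a point of $E$, so this is no restriction. Two descents are joined by $H_s\circ H'_{s'}$, where $(s,s')$ runs from $(1,0)$ through $(1,1)$ to $(0,1)$.

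Taking $H$ strict on a larger compact set, we obtain from the Brouwer degree:

(2.5) If disjoint open sets $W_i\subset W$, finite in number, contain all zeros of $\Phi$ on $S_f$, then $\deg_f(\Phi,W)=\sum_i\deg_f(\Phi,W_i)$. If there are no such zeros, the degree is $0$.

(2.6) The degree is constant along homotopies of $\Phi$ with no zeros on $S_f\cap\partial W$. In particular, it depends only on the restriction of $\Phi$ to $S_f$.

By Tietze's Theorem, $\Phi$ need only be given on $S_f$. An isolated zero $b$ then has an index $\operatorname{ind}(\Phi,b)$.

The next proposition is the basis of the paper. It assumes no structure on the subjets.

**Proposition 2.1.** *Let $f$ and $g$ be admissible, with epigraphs $E$ and $E'$. Let $\bar z\in E$, let $U=B(\bar z,R)$ be $\omega$-good for both functions, and let $|d(\cdot,E)-d(\cdot,E')|\le\varepsilon$ on $U$. Suppose that*
$$0<\delta\le r\le1,\qquad \omega(2r)\le R/4,\qquad W\subset B(\bar z,r)\times B(0,M),$$
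*and that $K$ is at distance at least $2\delta$ from $S_f\cup S_g$. If*
$$\omega(\omega(\varepsilon))\le\frac{\delta^2}{16(2+M)^2},$$
*then $\deg_f(\Phi,W)=\deg_g(\Phi,W)$.*

*Proof.* Put $\eta=\omega(\omega(\varepsilon))$ and $\gamma=\delta^2/(8(2+M))$. Then $\varepsilon\le\eta\le\delta/4$ and $2(1+M)\eta<\gamma$.

Apply Lemma 2.1 to the set $\{(z',v):(z,v)\in K,\ |z'-z|\le\delta\}$, on which $\sigma\ge\delta/(4+2M)$. For large $N$, let $H_s$ be the $N$th iterate of $D_{s\delta/(4N)}$. This descent is strict on $K$ and moves points by at most $\delta/4$. Moreover
$$\ell_v(H_1(z',v))\le\ell_v(z')-\gamma\quad\text{if }(z,v)\in K,\ z'\in E,\ |z'-z|\le3\delta/4.\tag{2.7}$$
Construct $H'$ for $g$ in the same way, and let $\rho,\rho'$ be the retractions.

With $q=H_1'(\rho'z)$, join $H_1(\rho z)$ to $q$ by a path $y$ in four stages, each with $0\le\lambda\le1$:

1. $y=H_1(\rho((1-\lambda)z+\lambda\rho'z))$;
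2. $y=H_1(\rho(H'_\lambda(\rho'z)))$;
3. $y=H_{1-\lambda}(\rho q)$;
4. $y=(1-\lambda)\rho q+\lambda q$.

It suffices to show that $y\ne z$ for $(z,v)\in K$. Since $d(z,E')\le2r$, the points $H'_\lambda(\rho'z)$ lie in $E'\cap U$. Hence $\rho$ moves them by at most $\omega(\varepsilon)$.

Suppose $y=z$. In stages 1–3 this gives $z\in E$, so that $d(z,E')\le\varepsilon$. In stage 4 it gives $d(z,E')\le\omega(\varepsilon)$. In every case $|\rho'z-z|\le\eta$.

In stage 1, the point $(1-\lambda)z+\lambda\rho'z$ is within $\omega(\varepsilon)$ of $z\in E$, so $H_1$ is applied to a point within $2\eta$ of $z$. In stage 2, it is applied to a point within $2\eta+\delta/4$ of $z$. In both stages the value of $\ell_v$ at that point is at most $\ell_v(z)+2(1+M)\eta$, and (2.7) applies. In stages 3 and 4 we have $\ell_v(y)\le\ell_v(q)+(1+M)\eta$, while (2.7) for $H'$ gives $\ell_v(q)\le\ell_v(z)+(1+M)\eta-\gamma$. Thus in all four stages
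$$\ell_v(y)\le\ell_v(z)+2(1+M)\eta-\gamma<\ell_v(z),$$
a contradiction. □

We next introduce the functions of the main theorem. Manifolds have no boundary, and a Lipschitz manifold is one with local bi-Lipschitz parametrizations.

**Definition 2.2.** An admissible function $f$ is a *Minty function* if one of the following holds:

(T) $f$ is locally Lipschitz and $G_f$ is a topological $n$-manifold;

(L) $G_f$ is a Lipschitz $n$-manifold on which $(x,v)\mapsto f(x)$ is locally Lipschitz.

Minty functions $f_\nu$ are *equi-Minty* if every point of $\limsup S_{f_\nu}$ is the center of a ball over which there are $\omega$-retractions, with a single $\omega$, onto all the sets $S_{f_\nu}$ that meet it.

Functions of type (L) have *equi-Lipschitzian graphs* if for each compact $Q\subset X\times\mathbb R^n$ there are $r,C>0$ with the following property. For every $\nu$ and $a\in Q\cap G_{f_\nu}$ there is a $C$-bi-Lipschitz map $\theta:B(0,r)\subset\mathbb R^n\to G_{f_\nu}$ with $\theta(0)=a$, whose range contains $G_{f_\nu}\cap B(a,r/C)$.

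All conditions on sequences are used only locally. It is enough that, over each relatively compact open subset of $X$, the functions be defined and satisfy them for large $\nu$.

**Theorem 2.1** (Topological form of Attouch's Theorem). *Let the functions $f_\nu$ be locally uniformly bounded below on $X$.*

(a) *Assume that they are equi-admissible and equi-Minty, and that $f_\nu\xrightarrow{e}f$. Then the subjets $S_{f_\nu}$ converge to a set $S$ that depends only on $f$. Moreover:*

- *$S\subset\liminf S_{g_\nu}$ for every equi-admissible sequence $g_\nu\xrightarrow{e}f$;*
- *$S$ contains $(x,f(x),v)$ for every limiting subgradient $v$ of $f$ at $x$, and $S\subset S_f$ if $f$ is admissible;*
- *$S=S_f$ if $f$ is a Minty function, or is admissible and subdifferentially regular.*

*If $f_\nu(x_\nu)$ is bounded along every convergent subsequence of points $(x_\nu,v_\nu)\in G_{f_\nu}$, then the graphs $G_{f_\nu}$ converge to the projection of $S$.*

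(b) *Assume that the $f_\nu$ have equi-Lipschitzian graphs. Then they are equi-Minty. If in addition*

(b′) *the graphs $G_{f_\nu}$ converge to a connected set $G$, and*

(b″) *there are $(x_\nu,v_\nu)\in G_{f_\nu}$, converging in $X\times\mathbb R^n$, such that $f_\nu(x_\nu)$ has a finite limit,*

*then the $f_\nu$ epi-converge to a proper function, and their subjets converge.*

The proof requires two more lemmas. The first says that the degree detects every point of the subjet of a Minty function.

By a *chart* we mean a homeomorphism $\kappa$ of an open set $O\subset S_f$ onto $\mathbb R^n$. By (2.6) the integer $\operatorname{ind}(\kappa-\kappa(b),b)$ is locally constant in $b$, hence constant on $O$. Call it $m(\kappa)$. If all zeros of $\Phi$ on $S_f$ lie in $O$, then
$$\deg_f(\Phi,W)=m(\kappa)\deg(\Phi\circ\kappa^{-1},\kappa(O\cap W),0).\tag{2.8}$$
To see this, shrink $W$ by (2.5), replace $\Phi\circ\kappa^{-1}$ by a nearby smooth map with nondegenerate zeros, and linearize at each zero. Multiplying $\Phi$ by an invertible matrix multiplies (2.4) by the sign of the determinant.

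We also need a formula for the index of a stationary point. Let $\psi$ be a polynomial of degree at most two, and put $F(z)=\alpha-\psi(x)$. Call $z$ *critical* for $F$ if $(z,\nabla\psi(x))\in S_f$. Given a compact $Q\subset U$ without critical points, apply Lemma 2.1 to $\{(z,\nabla\psi(x)):z\in Q\}$ and set $T_s(z)=D_s(z,\nabla\psi(x))$. Since $\sigma$ is bounded away from $0$ on $\operatorname{supp}\chi$, for all small $s$ we have
$$|T_sz-z|\le s\chi,\qquad F(T_sz)\le F(z)-s\chi\sigma/2,\tag{2.9}$$
with $\chi$ and $\sigma$ evaluated at $(z,\nabla\psi(x))$. For $s>0$ we call $T_s$ a *step for $F$, active on $Q$*. It decreases $F$ on $E\cap Q$ by at least a fixed positive amount.

Suppose that the center $z_0$ of a small ball $B$ is the only critical point in $\overline B$, and that $\partial B\subset Q$. Then for every $N\ge1$,
$$\operatorname{ind}\big(v-\nabla\psi(x),(z_0,\nabla\psi(x_0))\big)=\pm\deg(z-T_s^N(\rho z),B,0).\tag{2.10}$$
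For $N=1$ this follows from (2.4) on taking $v-\nabla\psi(x)$ as a new variable. For $N>1$, use the homotopy $T_{\lambda s}^{N-1}\circ T_s\circ\rho$, which has no fixed point on $\partial B$.

**Lemma 2.2.** *If $f$ is a Minty function, then $m(\kappa)\ne0$ for every chart.*

*Proof.* By (2.8), if $m$ vanishes for one chart, it vanishes for every overlapping chart, and so for all charts in one component of $S_f$. Suppose this happens.

*Type* (T). Let $x_0$ lie under that component. Since $\partial f(x_0)$ is convex, the whole fiber of $S_f$ over $x_0$ belongs to it. Take $\Phi=x-x_0$ and
$$W=B(x_0,\eta)\times(f(x_0)-\eta,f(x_0)+\eta)\times B(0,M),$$
where $\eta$ is small and $M$ exceeds a Lipschitz constant of $f$ near $x_0$. Use the vertical retraction and a descent that moves points by less than $\eta$. Write $y=H_1(\rho z,v)$.

We claim that on $K$ the equation
$$y-z=\lambda(-v,\ \alpha-f(x_0)),\qquad\lambda>0,$$
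is impossible. If $\alpha\ge f(x_0)$, it would give $\ell_v(y)>\ell_v(z)$. If $\alpha=f(x_0)-\eta$, it would give $|y-\rho z|>\eta$. In the remaining case $\alpha<f(x_0)$ and $|v|=M$, and then
$$\ell_v(y)-\ell_v(\rho z)\ge f(x_0-\lambda v)-f(x_0)+\lambda M^2>0.$$
This proves the claim. The map in (2.4) is therefore linearly homotopic to $(-v,\alpha-f(x_0),x-x_0)$, and $\deg_f(\Phi,W)=\pm1$.

Now cover the fiber by finitely many small coordinate balls of the component. A map from an $(n-1)$-sphere into $\mathbb R^n$ can be approximated by maps omitting $0$. We may thus perturb $\Phi$ so that its zeros on $S_f$ remain in these balls and avoid their boundaries. The zero set then splits into finitely many disjoint compact sets, each inside one chart. By (2.5) and (2.8) the degree is $0$, a contradiction.

*Type* (L). By (2.1), a nonempty fiber of $S_f$ contains a limit of proximal points. Fibers are convex and components are open, so the component contains a proximal point $(x_1,f(x_1),v_1)$. For small $\lambda>0$ and $u=x_1+\lambda v_1$, the point $x_1$ is the unique minimizer of $f+|\cdot-u|^2/(2\lambda)$ on a small closed ball around $x_1$. For nearby $u$, a minimizer $x_u$ gives a point $(x_u,f(x_u),(u-x_u)/\lambda)$ of $S_f$ near the original one.

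By the area formula, for almost every $u$ the equation $x+\lambda v=u$ has only finitely many solutions in a fixed small neighborhood of that point in $S_f$. We therefore obtain a quadratic $\psi$ and an isolated critical point $z_0$ of $F$ that minimizes $F$ locally on $E$, with $(z_0,\nabla\psi(x_0))$ in the component. Local minimizers are critical, so the minimum is strict. Normalize $F(z_0)=0$.

Take $R$ so small that $\overline B(z_0,R)\subset U$, and that $z_0$ is the only critical point in this ball and the only minimizer of $F$ on its intersection with $E$. Let $c>0$ be less than the minimum of $F$ on $E\cap\{R/2\le|z-z_0|\le R\}$, and put
$$Y=\{z\in E\cap\overline B(z_0,R):F(z)\le c\}.$$
Choose a smaller ball $B$ centered at $z_0$ with $\rho(\overline B)\subset Y$, and let $\mu>0$ be the minimum of $F$ on $E\cap\partial B$. Let $T$ be a step with $s\le R/2$, active on $\partial B\cup(Y\cap\{F\ge\mu\})$. Then $T(Y)\subset Y$, and $F<\mu$ on $T^N(Y)$ for large $N$.

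The homotopy $T^N(\rho(z_0+t(z-z_0)))$, $0\le t\le1$, thus has no fixed point on $\partial B$. At $t=0$ it is the constant $z_0$. The index in (2.10) is $\pm1$, which contradicts (2.8). □

The second lemma takes the place of the subgradient inequality in part (b). Although no regularity is assumed, a Lipschitz manifold of Clarke subgradients can always be integrated.

**Lemma 2.3.** *Let $f$ be of type* (L), *and let $\theta(t)=(x(t),v(t))$ be a $C$-bi-Lipschitz map from an open ball of $\mathbb R^n$ into $G_f$. Then*
$$|f(x(t'))-f(x(t))-\langle v(t),x(t')-x(t)\rangle|\le C^2|t'-t|^2 .$$

*Proof.* By invariance of domain, the range of $\theta$ is open in $G_f$. Put $\alpha(t)=f(x(t))$. It suffices to prove that $D\alpha=v^{\mathsf T}Dx$ wherever $\alpha$ and $\theta$ are differentiable. For then the locally Lipschitz function $\alpha(\cdot)-\langle v(t),x(\cdot)\rangle$ has gradient of norm at most $C^2|\cdot-t|$ almost everywhere. Let the point in question be $t=0$, with $x(0)=0$.

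**Claim.** There is a symmetric matrix $P$ such that $\Lambda=Dv-P\,Dx$ is invertible.

*Proof of Claim.* Choose $P$ so that $\Lambda$ has maximal rank. Suppose $\Lambda h=0$ and $\Lambda^{\mathsf T}w=0$ with $h,w\ne0$. Since $D\theta$ is injective, $Dx\,h\ne0$. Take a symmetric $P'$ with $P'Dx\,h=w$. Adding a small nonzero multiple of $P'$ to $P$ raises the rank, a contradiction. This proves the Claim.

Let $\psi(x)=\alpha(0)+\langle v(0),x\rangle+\frac12\langle Px,x\rangle$, and put
$$z_0=(0,\alpha(0)),\qquad F_p=F-\langle p,x\rangle,\qquad c=D\alpha(0)-v(0)^{\mathsf T}Dx(0).$$
For small $r$ and $p$, a critical point of $F_p$ in $\overline B(z_0,4r)$ corresponds to a small parameter $t$ with $\Lambda t+o(|t|)=p$. Its critical value is therefore $c\Lambda^{-1}p+o(|p|)$. For $p=0$ the only critical point is $z_0$, and its index is nonzero by (2.8) and Lemma 2.2. We show that $c\ne0$ would make this index zero.

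Choose a unit vector $e$ and a small $r$ such that $c\Lambda^{-1}e>40r$. Let
$$p=\tau e,\qquad\eta=4r\tau,\qquad\Sigma=\{r/2\le|z-z_0|\le2r\}.$$
There is $\sigma_1>0$ such that, for all small $\tau>0$:

- $|F-F_p|\le\eta$ on $\overline B(z_0,4r)$, and the critical values of $F_p$ there exceed $10\eta$;
- $\sigma(z,\nabla\psi(x))\ge\sigma_1$ and $\sigma(z,\nabla\psi(x)+p)\ge\sigma_1$ on $\Sigma$;
- $4\eta/\sigma_1<r/2$.

Fix such a $\tau$. Let $T'_s$ be a step for $F_p$, active on $\overline B(z_0,2r)\cap\{F_p\le10\eta\}$. Let $T_s$ be a step for $F$, active on $\Sigma\cup(\overline B(z_0,2r)\cap\{F\ge\eta\})$. Take $s\le r/2$ and cutoffs supported over $B(z_0,3r)$, so that orbits starting in $\overline B(z_0,r)$ remain in $B(z_0,4r)$.

Suppose $z\in E\cap\overline B(z_0,r)$ is fixed by $T_s^N\circ(T'_{\lambda s})^N$, where $0\le\lambda\le1$. Let $y=(T'_{\lambda s})^Nz$. The total decrease in the two phases of the orbit is
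$$[F_p(z)-F_p(y)]+[F(y)-F(z)]\le2\eta.\tag{2.11}$$
By (2.9), the steps that start in $\Sigma$ have total length at most $4\eta/\sigma_1<r/2$. Hence the orbit stays in $\overline B(z_0,2r)$.

If $|z-z_0|=r$, the orbit stays in $\Sigma$. Then $T_s$ is active $N$ times, which contradicts (2.11) for $N$ large, independently of $z$ and $\lambda$.

Now let $\lambda=1$ and let $z$ be arbitrary. If $F(z)\le9\eta$, then $F_p\le10\eta$ throughout the first phase, and $T_s'$ is active $N$ times. If $F(z)>9\eta$, then $F>9\eta$ throughout the second phase, which ends at $z$, and $T_s$ is active $N$ times. Again (2.11) fails for large $N$.

Thus $T_s^N\circ\rho$ is homotopic, without fixed points on $\partial B(z_0,r)$, to a map with no fixed point in the ball. By (2.10) the index is zero. This contradiction shows that $c=0$. □

Part (a) of the theorem will follow from an estimate in which only one of the two functions is a Minty function.

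**Proposition 2.2.** *Let $f$ be a Minty function, $g$ an admissible function, and $a=(\bar z,\bar v)\in S_f$. Assume that $B(\bar z,R)$ is $\omega$-good for both, and that the distance functions of the two epigraphs differ on it by at most $\varepsilon$. Assume also that there is an $\omega$-retraction $\pi$ onto $S_f$ over $B(a,R)$. If $0<r\le1$, $\omega(2r)\le R/4$ and*
$$\omega(\omega(\varepsilon))\le\frac{\omega^{-1}(r)^2}{64(3+|\bar v|)^2},$$
*then $d(a,S_g)\le2r$. In particular, if $\omega(t)=Lt$, then for small $\varepsilon$*
$$d(a,S_g)\le16L^2(3+|\bar v|)\sqrt\varepsilon .$$

*Proof.* Take a chart $\kappa$ with $\kappa(a)=0$, and let
$$W=B(a,r)\cap\pi^{-1}\big(\kappa^{-1}(B(0,1))\big),\qquad\Phi=\kappa\circ\pi .$$
The only zero of $\Phi$ on $S_f\cap\overline W$ is $a$. Hence $\deg_f(\Phi,W)=m(\kappa)\ne0$.

If $b\in\partial W$ and $\Phi(b)=0$, then $\pi(b)=a$, which forces $|b-a|=r$. Thus $r=|\pi(b)-b|\le\omega(d(b,S_f))$. So $K$ is at distance at least $2\delta:=\omega^{-1}(r)$ from $S_f$.

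Suppose $d(a,S_g)>2r$. Then $K$ is also at distance at least $2\delta$ from $S_g$, and $\deg_g(\Phi,W)=0$ by (2.5). This contradicts Proposition 2.1 with $M=1+|\bar v|$. □

*Proof of Theorem 2.1. Part* (a). Let $g_\nu\xrightarrow{e}f$ be equi-admissible. Let $a=(\bar z,\bar v)$ be the limit of points $a_i\in S_{f_{\nu_i}}$ with $\nu_i\to\infty$. Then $\bar z\in\operatorname{epi}f$. Near $\bar z$, the distance functions of $\operatorname{epi}f_\nu$ and of $\operatorname{epi}g_\nu$ converge uniformly to that of $\operatorname{epi}f$.

For large $i$ and $\nu$, Proposition 2.2 applies to $f_{\nu_i}$, $g_\nu$ and $a_i$, with fixed $R$ and $\omega$, and with $\varepsilon\to0$ as $i,\nu\to\infty$. Therefore $d(a,S_{g_\nu})\to0$. We have shown that
$$\limsup S_{f_\nu}\subset\liminf S_{g_\nu}.\tag{2.12}$$
Taking $g_\nu=f_\nu$ proves convergence. If both sequences satisfy the hypotheses, (2.12) holds in both directions, so $S$ depends only on $f$.

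By (2.2), $S$ contains the proximal points of $S_f$ and hence their limits. If $f$ is admissible, the choice $g_\nu=f$ gives $S\subset S_f$. Equality follows if $f$ is also regular.

Let $f$ be a Minty function. Extend a chart $\kappa$ from a compact neighborhood of a point of $S_f$ to all of $\mathbb R^{2n+1}$, and compose with $\kappa^{-1}$. By local uniform continuity this is an $\omega$-retraction near the point, for some $\omega$. So the constant sequence $f$ is equi-Minty, and (2.12) gives $S_f\subset S$.

The last assertion of (a) follows by projecting.

*Part* (b). Let $Q$, $r$ and $C$ be as in Definition 2.2. For $a=(x,v)\in Q\cap G_{f_\nu}$ and $a'=(x',v')\in G_{f_\nu}\cap B(a,r/C)$, Lemma 2.3 gives
$$|f_\nu(x')-f_\nu(x)-\langle v,x'-x\rangle|\le C^4|a'-a|^2.\tag{2.13}$$
The same lemma shows that the lifts $\hat\theta$ of the maps $\theta$ to $S_{f_\nu}$ are uniformly bi-Lipschitz. Extend $\hat\theta^{-1}$ to a Lipschitz map on $\mathbb R^{2n+1}$, project onto $\overline B(0,r/2)$, and apply $\hat\theta$. This gives uniformly Lipschitz maps into $S_{f_\nu}$ that fix its points within $r/(2C)$ of $\hat\theta(0)$. Hence the sequence is equi-Minty.

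Assume (b′) and (b″), and regard $f_\nu$ as a function on $G_{f_\nu}$. For each $a\in G$ choose $a_\nu\in G_{f_\nu}$ tending to $a$. By (2.13), a different choice changes $f_\nu(a_\nu)$ by $o(1)$.

If $a'\in G$ is near $a$, then $a_\nu$ and $a'_\nu$ are joined in $G_{f_\nu}$ by short, uniformly Lipschitz paths. A subsequence of these paths converges to a Lipschitz path in $G$. Subdivide its parameter interval into $N$ equal parts, with division points $(x^j,v^j)$ on the path. Approximating these points from $G_{f_\nu}$ and summing (2.13), we get
$$\limsup_{\nu\to\infty}\Big|f_\nu(a'_\nu)-f_\nu(a_\nu)-\sum_j\langle v^j,x^{j+1}-x^j\rangle\Big|=O(1/N).$$
So $f_\nu(a'_\nu)-f_\nu(a_\nu)$ has a finite limit. Since $G$ is connected, (b″) implies that $\varphi(a)=\lim f_\nu(a_\nu)$ exists and is finite for every $a\in G$. Therefore
$$S_{f_\nu}\to\{(x,\varphi(x,v),v):(x,v)\in G\}.$$

Every subsequence of $\{f_\nu\}$ has an epi-convergent subsequence [18, Theorem 7.6]. Its limit $f$ does not take the value $-\infty$, and it satisfies $f(x)\le\varphi(x,v)$ on $G$. Together with (2.2), this gives
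$$f(x)=\liminf_{x'\to x}\ \inf\{\varphi(x',v):(x',v)\in G\},\tag{2.14}$$
where $x'=x$ is allowed. The right side does not depend on the subsequence, so the whole sequence epi-converges. The limit is proper because $G\ne\emptyset$. □

When the limit is a Minty function, the degree identifies the exact obstruction to convergence. Here the approximating subjets need not be manifolds. For $C^1$ functions $f_\nu$, (2.8) and the first computation in Lemma 2.2 show that the degree below is, up to sign, the Brouwer degree of $x\mapsto\Phi(x,f_\nu(x),\nabla f_\nu(x))$.

**Corollary 2.1.** *Let equi-admissible functions $f_\nu$ epi-converge to a Minty function $f$, and put $S^+=\limsup S_{f_\nu}$. The following are equivalent.*

(a) *$S_{f_\nu}\to S_f$.*

(b) *Each point of $S^+$ has arbitrarily small open neighborhoods $W$ carrying a continuous map $\Phi:\overline W\to\mathbb R^n$, with no zero on $S^+\cap\partial W$, such that $\deg_{f_\nu}(\Phi,W)\ne0$ for infinitely many $\nu$.*

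*Proof.* By (2.12) for the constant sequence, $S_f\subset\liminf S_{f_\nu}$. If $W$ is small and $\Phi$ has no zero on $S^+\cap\partial W$, then Proposition 2.1 gives $\deg_{f_\nu}(\Phi,W)=\deg_f(\Phi,W)$ for large $\nu$. Near a point outside $S_f$ the right side is $0$, so (b) implies (a). Near a point of $S_f$, a chart makes it nonzero by Lemma 2.2, so (a) implies (b). □

We now give conditions under which the hypotheses of Theorem 2.1 hold. Up to a change of constants, the equi primal-lower-nice property of [14] on a ball $X$ says that
$$f_\nu(x')\ge f_\nu(x)+\langle v,x'-x\rangle-c(1+|v|)|x'-x|^2\tag{2.15}$$
for all $x,x'\in X$ and all proximal subgradients $v$ of $f_\nu$ at $x$, with $c>0$ independent of $\nu$.

**Proposition 2.3.** (a) *Functions satisfying* (2.15), *and in particular closed proper convex functions, are equi-admissible and have equi-Lipschitzian graphs.*

(b) *Let $f_\nu$ be locally Lipschitz and locally equicontinuous on $\mathbb R^n$. Suppose that, for some continuous $A:\mathbb R^n\to\mathbb R^n$, the mappings $J_\nu=(\partial f_\nu+A)^{-1}$ are everywhere defined, single-valued and locally equicontinuous. Then the $f_\nu$ are equi-admissible and equi-Minty.*

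*Proof.* (a) We drop the index. By (2.15), a proximal normal $w$ to $E$ at $z$ satisfies
$$\langle w,z'-z\rangle\le2c|w||x'-x|^2\qquad(z'\in E).$$
For horizontal $w$, use that $w$ is also normal at $(x,f(x))$, where it is a limit of nonhorizontal proximal normals [18, 8.9 and 8.47]. The inequality passes to limits. So the cone of proximal normals, which is convex, contains all limiting normals and equals $N_E(z)$. Thus (2.15) holds on all of $G_f$. It follows that $S_f$ is closed and that $f$ is locally Lipschitz on $G_f$.

Two nearest points $z_1,z_2\in E$ to a point at distance $d$ satisfy $|z_1-z_2|^2\le4cd|z_1-z_2|^2$. Hence the nearest point map is single-valued and continuous on sufficiently small closed balls that meet $E$. This gives equi-admissibility.

Fix $(x_0,v_0)\in G_f$. On the part of $G_f$ where $|v-v_0|\le1$, we have
$$\langle v-v',x-x'\rangle\ge-c'|x-x'|^2,\qquad c'=2c(2+|v_0|).$$
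For $\lambda=1/(4c')$, the map $(x,v)\mapsto x+\lambda v$ is therefore bi-Lipschitz there. Put $u_0=x_0+\lambda v_0$, and minimize $f+|\cdot-u|^2/(2\lambda)$ over a closed ball around $x_0$. By (2.15) at $(x_0,v_0)$, a minimizer satisfies $|x_u-x_0|\le4|u-u_0|$. So the range of the map contains a ball around $u_0$. All constants are uniform for $(x_0,v_0)$ in a compact set, and the inverse map supplies $\theta$.

(b) The map
$$u\mapsto\big(J_\nu u,\ f_\nu(J_\nu u),\ u-A(J_\nu u)\big)$$
is a homeomorphism of $\mathbb R^n$ onto $S_{f_\nu}$, with inverse $v+A(x)$. Evaluating it at $u=v+A(x)$ retracts $\mathbb R^{2n+1}$ onto $S_{f_\nu}$. For the subjets that meet a given ball, these retractions are equicontinuous on bounded sets. This provides a common modulus. □

Under (2.15), a proper epi-limit inherits the inequality by (2.2), and the inequality also bounds the function values as required in Theorem 2.1(a). We thus recover $G_{f_\nu}\to G_f$, as in [1] and [14]. Proposition 2.3(b) covers locally uniformly convergent finite convex-concave functions, with $A(x_1,x_2)=(x_1,-x_2)$; see [16]. In general $A$ need not be monotone, linear, or a gradient.

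For equi-Lipschitz functions on a connected set, the conclusion of Theorem 2.1(b) is known whenever the limit mapping is single-valued almost everywhere [9]. In that case there is a converse to part (a) with no Lipschitz structure on the graphs.

**Example 2.1.** In polar coordinates on $\mathbb R^2$, let
$$f_\varepsilon=\phi(r)\cos2\vartheta,\qquad\phi(r)=\sqrt{\varepsilon^2+r^2}-\varepsilon .$$
For $\varepsilon>0$ these functions are smooth, with $|\nabla f_\varepsilon|\le2$. They converge uniformly to $f_0=(x_1^2-x_2^2)/|x|$. In the polar frame, the Hessian has diagonal entries $\phi''\cos2\vartheta$ and $(\phi'/r-4\phi/r^2)\cos2\vartheta$, and off-diagonal entry $-2(\phi/r)'\sin2\vartheta$. Since $\phi''>0$, $\phi'/r-4\phi/r^2<0$ and $(\phi/r)'>0$, we get
$$\det\nabla^2f_\varepsilon\le0,\qquad\partial_{11}f_\varepsilon\ge\partial_{22}f_\varepsilon .$$

With $A(x_1,x_2)=(x_1,-x_2)$, the proper map $M_\varepsilon=\nabla f_\varepsilon+A$ has Jacobian at most $-1$. It is therefore a diffeomorphism. Away from the origin, $M_\varepsilon\to M_0$ locally in $C^1$. If $u_\varepsilon\to u$, then $M_\varepsilon^{-1}(u_\varepsilon)$ tends to $x$ when $u=M_0(x)$ with $x\ne0$, and tends to $0$ otherwise. So the inverses are locally equicontinuous along any sequence $\varepsilon\downarrow0$, and Proposition 2.3(b) applies.

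The limit of the gradient graphs has, over the origin, the fiber $V=\mathbb R^2\setminus M_0(\mathbb R^2\setminus\{0\})$. The limiting subgradients of $f_0$ at $0$ form the astroid $\frac12(3e^{-i\vartheta}-e^{3i\vartheta})$, and $\partial f_0(0)$ is the square $[-\sqrt2,\sqrt2]^2$. Since
$$\langle M_0(x),Ax\rangle/r=r+\tfrac12(3-\cos4\vartheta)>1,$$
the set $V$ contains the unit disc. Since $M_0(t,0)=(1+t,0)$ for $t>0$, it omits $(\sqrt2,0)$. Thus $V$ is not convex, and it lies strictly between the two subdifferentials. By Theorem 2.1, every equi-admissible, equi-Minty approximation of $f_0$ produces this same set, and every locally uniform smoothing produces at least this set.

The following examples show the role of the hypotheses.

- *Uniformity of the subjets.* Alternate $\nu^{-1}\sin\nu x$ with $0$. The subjets are manifolds, but they do not converge.
- *The manifold condition.* Alternate $0$ with Lipschitz functions tending uniformly to $0$ for which $\partial f_\nu\equiv[-1,1]$. The subjets have uniform retractions, but they do not converge.
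- *Equi-admissibility.* On $\mathbb R\times(-1,1)$, let $f_\nu$ equal $0$ where $x_1=0$, equal $2+(-1)^\nu x_2$ where $x_1=1/\nu$, and equal $+\infty$ elsewhere. The functions epi-converge and the graphs are equi-Lipschitzian, but the graphs do not converge.
- *Connectedness.* On $(-1,1)$, let $f_\nu(0)=0$, $f_\nu(1/2)=(-1)^\nu$, and $f_\nu=+\infty$ elsewhere. The graphs are constant, but the functions do not epi-converge. This sequence satisfies (2.15), so a restriction such as (b′) is needed in the primal lower-nice setting too.

We close with the application to second derivatives.

**Theorem 2.2.** *Let $f$ be a Minty function of type* (L) *near $\bar x$, and let $\bar v$ be a proximal subgradient at $\bar x$. Assume that the quotients* (1.1) *are equi-admissible on $\mathbb R^n$ along every sequence $t\downarrow0$. This holds in each of the following cases:*

(i) *$f$ is primal lower-nice at $\bar x$;*

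(ii) *$f$ is locally Lipschitz, and $|v-\bar v|\le c|x-\bar x|$ for some $c$, all $x$ near $\bar x$ and all $v\in\partial f(x)$;*

(iii) *$f$ is locally Lipschitz and the $k_t$ converge locally uniformly.*

*Then $f$ is twice epi-differentiable at $\bar x$ relative to $\bar v$ if and only if $\partial f$ is proto-differentiable there. In that case*
$$f''_{\bar x,\bar v}(\xi)=\liminf_{\xi'\to\xi}\ \inf\{\langle\zeta,\xi'\rangle:\zeta\in(\partial f)'_{\bar x,\bar v}(\xi')\},$$
*and the proto-derivative is in turn determined by $f''_{\bar x,\bar v}$. If $f''_{\bar x,\bar v}$ is a Minty function, or is admissible and subdifferentially regular, then*
$$\partial(\tfrac12f''_{\bar x,\bar v})=(\partial f)'_{\bar x,\bar v}.$$

*Proof.* In case (i), the $k_t$ satisfy (2.15) with a common constant on bounded sets for small $t$. In cases (ii) and (iii), they are locally equicontinuous along sequences. So each case gives equi-admissibility.

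The epigraph of $k_t$ is an affine image of that of $f$, and
$$G_{k_t}=t^{-1}(G_f-(\bar x,\bar v)).$$
Hence $k_t$ is of type (L). Let $\theta$ be a $C$-bi-Lipschitz parametrization of $G_f$ near $\theta(0)=(\bar x,\bar v)$. The maps $\theta_t(u)=t^{-1}(\theta(tu)-\theta(0))$ are $C$-bi-Lipschitz, and for small $t$ they parametrize any given bounded part of $G_{k_t}$. So the $k_t$ have equi-Lipschitzian graphs. On such a bounded part, Lemma 2.3 gives $|k_t(\xi)|\le C^4|(\xi,\zeta)|^2$. Because $\bar v$ is proximal, the $k_t$ are also locally uniformly bounded below.

If $f$ is twice epi-differentiable, Theorem 2.1(a) applies along every sequence $t\downarrow0$. The graphs $G_{k_t}$ converge to a set that depends only on $f''_{\bar x,\bar v}$. This proves proto-differentiability, together with the final assertion.

Conversely, let $G_{k_t}\to G$. Then $G$ is the range of a subsequential limit of the $\theta_t$, so it is connected. Condition (b″) holds at $(0,0)$, and Theorem 2.1(b) gives epi-convergence along every sequence $t\downarrow0$.

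The set $G$ is a cone, and the function $\varphi$ in (2.14) satisfies (2.13) with $\varphi(0,0)=0$. For $(\xi,\zeta)\in G$ we therefore have
$$\frac{d}{ds}\varphi(s\xi,s\zeta)=s\langle\zeta,\xi\rangle,\qquad\text{so}\qquad\varphi(\xi,\zeta)=\tfrac12\langle\zeta,\xi\rangle .$$
By (2.14), the epi-limit is independent of the sequence and is given by the stated formula. □

## References

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, 1984.
2. H. Attouch, D. Azé and R. J.-B. Wets, *Convergence of convex-concave saddle functions: applications to convex programming and mechanics*, Ann. Inst. H. Poincaré Anal. Non Linéaire **5** (1988), 537–572.
3. H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems. I. The epigraphical distance*, Trans. Amer. Math. Soc. **328** (1991), 695–729.
4. H. Ben-El-Mechaiekh and W. Kryszewski, *Equilibria of set-valued maps on nonconvex domains*, Trans. Amer. Math. Soc. **349** (1997), 4159–4179.
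5. J.-P. Chassé, *Convergence and Riemannian bounds on Lagrangian submanifolds*, Internat. J. Math. **34** (2023); arXiv:2108.00555.
6. F. H. Clarke, *Optimization and nonsmooth analysis*, Wiley, 1983.
7. D. Cohen-Steiner and A. Commaret, *Continuity of the normal cycle with respect to $C^0$ topologies*, arXiv:2609.05732.
8. A. Ćwiszewski and W. Kryszewski, *Homotopy invariants for tangent vector fields on closed sets*, Nonlinear Anal. **65** (2006), 175–209.
9. D. Fatuła, *Applications of the Painlevé-Kuratowski convergence: Lipschitz functions with converging Clarke subdifferentials and convergence of sets defined by converging equations*, arXiv:2405.06314.
10. J. H. G. Fu, *Monge-Ampère functions. I*, Indiana Univ. Math. J. **38** (1989), 745–771.
11. F. Laudenbach and J.-C. Sikorav, *Hamiltonian disjunction and limits of Lagrangian submanifolds*, Internat. Math. Res. Notices (1994), 161–168.
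12. A. B. Levy, R. Poliquin and L. Thibault, *Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings*, Trans. Amer. Math. Soc. **347** (1995), 1269–1294.
13. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
14. R. A. Poliquin, *An extension of Attouch's theorem and its application to second-order epi-differentiation of convexly composite functions*, Trans. Amer. Math. Soc. **332** (1992), 861–874.
15. R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc. **348** (1996), 1805–1838.
16. R. T. Rockafellar, *Maximal monotone relations and the second derivatives of nonsmooth functions*, Ann. Inst. H. Poincaré Anal. Non Linéaire **2** (1985), 167–184.
17. ——, *Generalized second derivatives of convex functions and saddle functions*, Trans. Amer. Math. Soc. **322** (1990), 51–77.
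18. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, 1998.
19. N. Vichery, *Homological differential calculus*, arXiv:1310.4845.
20. T. Zolezzi, *Convergence of generalized gradients*, Set-Valued Anal. **2** (1994), 381–393.
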